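# Subexponential Formulations of a Disjunction Can Need Almost All of Balas' Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balas describes the convex hull of $k$ polytopes in $\mathbb R^n$ with $k(n+1)$ variables. We show that, for suitable simplices, a formulation with $m$ inequalities cannot save more than a fraction $\varepsilon$ of these variables unless $1+\log m>c\,\varepsilon^3n/\log^2(k/\varepsilon)$, where $c>0$ is absolute. For a single lift-and-project disjunction, saving a fixed fraction can therefore cost exponentially many inequalities. The bound extends to convex constraints on few linear forms and to approximate formulations. It also implies that the convex hull of $N$ random 0-1 points has extension complexity $(1-o(1))N$ with high probability, when $2n\leqslant N\leqslant\exp(o(n^{1/3}))$.

**AMS Subject Classification:** 90C11, 52B12, 52A23

**Key-words:** Integer programming, disjunctive cut, extended formulation, lift and project, reverse polar, random polytope

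## 1 Introduction

Disjunctive cuts are usually produced along the following lines:

(i) the feasible set of a hard problem is enclosed in a union of $k$ polytopes $P_i=\{x\in\mathbb R^n: A_ix\leqslant b_i\}$;

(ii) their convex hull $P$, which has too many facets to list, is written as the projection of a simpler set $Z$;

(iii) duality, applied to $Z$, yields a description of the inequalities valid for $P$;

(iv) a cut is selected by optimizing over this description.

Cornuéjols and Lemaréchal [8] analyzed step (iv) by means of the reverse polar, a set which depends only on $P$ and on the point to be cut off. The size of the program to be solved, however, is decided in step (ii). The standard choice there is the formulation of Balas [3]:

$$x=\sum_{i=1}^k y_i\,,\qquad \sum_{i=1}^k t_i=1\,,\qquad A_iy_i\leqslant t_ib_i\ \text{ and }\ t_i\geqslant0\quad\text{for }i=1,\dots,k\,. \tag{1}$$

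For full-dimensional $P_i$, this set has dimension $k(n+1)-1$. It thus uses $(k-1)(n+1)$ independent variables beyond $x$, and each of them becomes an equation of the cut-generating linear program. To have fewer, one might accept any of the following concessions.

– More constraints. Their number $m$ could be a large polynomial, or even superpolynomial.

– Nonlinear constraints. Each one could be an arbitrary convex condition on $r$ linear forms. Three-dimensional second-order, exponential and power cones correspond to $r=3$.

– A weaker relaxation. The projection of $Z$ could be any set between $P$ and $\alpha\operatorname{conv}(P\cup-P)$, for some $\alpha\geqslant1$.

We prove that, in the worst case, these concessions gain almost nothing until they become very large. *For all $n$, all $k\geqslant2$ and all $\varepsilon\in(0,1/2]$, there are $k$ simplices in $\mathbb R^n$ such that every formulation of their convex hull satisfying*

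$$\alpha^2(r+\log m)\leqslant \frac{c\,\varepsilon^3\,n}{\log^2(k/\varepsilon)} \tag{2}$$

*has dimension at least $(1-\varepsilon)k(n+1)$.* Here $c>0$ is an absolute constant (Theorem 6.1). In particular, if $\log k=o(n^{1/3})$, then (1) is optimal within a factor $1+o(1)$ among the exact linear formulations of size polynomial in $kn$.

The basic example comes from 0-1 programming. Given a relaxation $R$ and a binary variable $t$, lift-and-project cuts [4] are derived from the convex hull of $R\cap\{t=0\}$ and $R\cap\{t=1\}$. If $R\subset\mathbb R^{n+1}$ has $O(n)$ constraints, this hull can be described with $n$ additional variables and $O(n)$ inequalities. We will see that, for fixed $\varepsilon>0$, a description with $(1-\varepsilon)n$ additional variables may need $2^{\Omega(n)}$ inequalities.

The closest earlier result is due to Conforti, Di Summa and Faenza [7]. They construct two polytopes with $O(n^2)$ facets whose convex hull has $n^{\Omega(n)}$ facets. Eliminating $q$ variables from $m$ inequalities creates at most $m^{q+1}$ facets, so a formulation of polynomial size needs $\Omega(n)$ additional variables. They also treat approximate formulations and lift-and-project. Their constant deteriorates as the degree of the polynomial grows. Moreover, counting facets cannot establish our result: the hull of $k$ simplices has at most $(k(n+1))^n$ facets, which certifies only $O(n)$ variables when $k$ is polynomial in $n$.

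Our theorem also bounds the number of inequalities, a subject initiated by Yannakakis [24]. The least number of inequalities in an exact linear formulation is the *extension complexity*, and exponential lower bounds on it are known [10, 18]. For a polytope with $N$ vertices it is at most $N$. Genericity arguments give lower bounds of order $\sqrt{nN}$ [16]. Kwan, Sauermann and Zhao [13] obtained $N^{1-o(1)}$ in dimension $N^{o(1)}$. We obtain $(1-\varepsilon)N$ in dimension $O(\log^3N)$, for every fixed $\varepsilon>0$.

Section 2 attaches to a formulation a subspace of $\mathbb R^N$, whose dimension is essentially at most the number of variables. In §3 the formulation is tested on a random valid inequality; this already gives a lower bound for explicit polytopes. In §4 the subspace is replaced by a matrix from a small finite family. A union bound over this family gives the main theorem in §5, and §6 applies it to disjunctions. We close with some limitations and open questions. The standard results that we use are stated in an Appendix.

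## 2 Formulations and slacks

In Sections 2 to 4, $P=\operatorname{conv}(v_1,\dots,v_N)\subset\mathbb R^n$, and $V$ is the $N\times n$ matrix with rows $v_i^\top$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the scalar product associated with the latter. The vector of ones is $\mathbf 1$, and logarithms are natural.

**Definition 2.1** *Let $m,r\geqslant1$ be integers and let $\alpha\geqslant1$. An $(m,r,\alpha)$-formulation of $P$ is a set*

$$Z=\{z\in E:\ F_j(z)\in C_j\ \text{ for } j=1,\dots,m\}$$

*together with an affine map $\pi:E\to\mathbb R^n$ such that*

$$P\subset\pi(Z)\subset\alpha\operatorname{conv}(P\cup-P)\,. \tag{3}$$

*Here $E$ is a finite-dimensional affine space, the maps $F_j:E\to\mathbb R^r$ are affine, and the sets $C_j\subset\mathbb R^r$ are convex.* □

Equations are absorbed in $E$ and are not counted. The number of variables is at least $\dim Z$. An exact linear formulation with $m$ inequalities is an $(m,1,1)$-formulation.

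Condition (3) also covers approximation by dilation about a point $x_0\in P$. Indeed, for $\beta\geqslant1$,

$$x_0+\beta(P-x_0)\subset(2\beta-1)\operatorname{conv}(P\cup-P)\,.$$

**Definition 2.2** *Given a formulation, fix $z_1,\dots,z_N\in Z$ with $\pi(z_i)=v_i$, and set*

$$W_j:=\big\{\big(\varphi(F_j(z_i))\big)_{i=1}^N:\ \varphi:\mathbb R^r\to\mathbb R\text{ affine}\big\}\subset\mathbb R^N .$$

*We call $W:=W_1+\dots+W_m$ the slack space. For $y\in\mathbb R^N$, we set*

$$\nu(y):=\max_{j}\ \max\{y^\top w:\ w\in W_j,\ \|w\|_1\leqslant1\}\,. \qquad\square$$

Part (ii) of the next lemma is the factorization of [24]; see [11] for conic versions. No constraint qualification is needed here.

**Lemma 2.3** *Consider an $(m,r,\alpha)$-formulation of $P$.*

*(i) Each $W_j$ contains $\mathbf 1$ and has dimension at most $r+1$. Furthermore,*

$$\dim W\leqslant1+\min\{\dim Z,\ mr\}\,.$$

*(ii) If $\ell$ is affine on $E$ and nonnegative on $Z$, then $(\ell(z_i))_{i=1}^N=w^1+\dots+w^m$ with $w^j\in W_j$ and $w^j\geqslant0$.*

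*(iii) If $d\in\mathbb R^n$ satisfies $\|Vd\|_\infty\leqslant\tau$, then*

$$y^\top Vd\leqslant3\alpha\tau N\,\nu(y)\quad\text{for all }y\in\mathbb R^N .$$

*Proof.* (i) The first assertion is clear, and it implies $\dim W\leqslant1+mr$. Every element of $W$ lists the values at $z_1,\dots,z_N$ of an affine function on the affine hull of $Z$. Hence $\dim W\leqslant1+\dim Z$.

(ii) Replace $C_j$ by the polytope $\operatorname{conv}(F_j(z_1),\dots,F_j(z_N))\subset C_j$, described by finitely many affine inequalities $\varphi\geqslant0$. This replaces $Z$ by a polyhedron which lies in $Z$ and contains the $z_i$. By the affine form of Farkas' lemma, $\ell$ is a nonnegative constant plus a nonnegative combination of the functions $\varphi\circ F_j$. Group the terms according to $j$, put the constant in the first group, and evaluate at the $z_i$.

(iii) By (3), the function $\ell(z):=\alpha\tau-d^\top\pi(z)$ is nonnegative on $Z$. So (ii) gives $Vd=\alpha\tau\mathbf 1-\sum_jw^j$. Since the $w^j$ are nonnegative,

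$$\sum_j\|w^j\|_1=\sum_i(\alpha\tau-d^\top v_i)\leqslant2\alpha\tau N\,.$$

It remains to use $y^\top\mathbf 1\leqslant N\nu(y)$ and $-y^\top w^j\leqslant\|w^j\|_1\,\nu(y)$. □

## 3 Random cuts

In this section and the next, the $v_i$ are unit vectors, so that $1\leqslant\|V\|^2\leqslant N$. We denote by $g$ a standard Gaussian vector in $\mathbb R^n$.

We want to apply Lemma 2.3(iii) to a direction close to $g$, with $\tau$ as small as possible. Projecting $g$ onto an intersection of slabs achieves this; the device is borrowed from discrepancy theory [19].

**Lemma 3.1** *Let $\delta\in(0,1]$ and define $\tau>0$ by*

$$\tau^2=2\log\big(8\|V\|^2/\delta\big)\,. \tag{4}$$

*Let $d$ be the Euclidean projection of $g$ onto $D:=\{x:\|Vx\|_\infty\leqslant\tau\}$. Then the matrix $\widetilde V:=\mathbb E\,[Vd\,g^\top]$ satisfies $\|V-\widetilde V\|_F^2\leqslant\delta N$.*

*Proof.* Set $\eta:=e^{-\tau^2/2}=\delta/(8\|V\|^2)\leqslant1/8$. Each $v_i^\top g$ is standard normal, so $\mathbb P(|v_i^\top g|>\tau)\leqslant\eta$. Šidák's inequality (see (13) in the Appendix) gives

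$$\mathbb P(g\in D)\geqslant(1-\eta)^N\geqslant e^{-2\eta N}.$$

By (14), $\mathbb E|g-d|^2\leqslant8\eta N$. Hence $\mathbb E|V(g-d)|^2\leqslant\delta N$.

Because $\mathbb E\,gg^\top=I$, we have $V-\widetilde V=\mathbb E\,[V(g-d)\,g^\top]$. The coordinates of $g$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, therefore gives $\|V-\widetilde V\|_F^2\leqslant\mathbb E|V(g-d)|^2$. □

For an $N\times n$ matrix $Y$, define

$$\theta(Y):=\max\{|Y^\top w|:\ w\in W,\ \|w\|_1\leqslant1\}\,.$$

Together with Lemma 2.3(i), the following inequality is all that we will use about the formulation.

**Theorem 3.2** *Consider an $(m,r,\alpha)$-formulation of $P$. With $\tau$ and $\widetilde V$ as in Lemma 3.1, set*

$$L:=18\,\alpha\tau\sqrt{r+\log m}\,. \tag{5}$$

*Then*

$$\langle\widetilde V,Y\rangle\leqslant LN\,\theta(Y)\quad\text{for all }Y\in\mathbb R^{N\times n}. \tag{6}$$

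*Proof.* Lemma 2.3(iii), with $y=Yg$, gives

$$\langle\widetilde V,Y\rangle=\mathbb E\big[(Yg)^\top Vd\big]\leqslant3\alpha\tau N\ \mathbb E\,\nu(Yg)\,.$$

In the unit ball of each space $(W_j,\|\cdot\|_1)$, take a $\frac12$-net with at most $5^{r+1}$ points. Call $\mathcal N$ the union of these nets. The maximum of a linear function over such a ball is at most twice its maximum over the net. Therefore

$$\nu(Yg)\leqslant2\max_{w\in\mathcal N}w^\top Yg\,.$$

Each $w^\top Yg$ is a centered normal variable with standard deviation $|Y^\top w|\leqslant\theta(Y)$. Also, $\log|\mathcal N|\leqslant\log m+(r+1)\log5\leqslant4(r+\log m)$. By (15),

$$\mathbb E\,\nu(Yg)\leqslant2\sqrt{8(r+\log m)}\ \theta(Y)\leqslant6\sqrt{r+\log m}\ \theta(Y)\,. \qquad\square$$

A first lower bound follows by taking $Y$ close to $V$. It rests on the fact that one vector cannot correlate with many nearly orthogonal ones, which also drives the lower bounds for the gap-Hamming problem in communication complexity [6].

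**Theorem 3.3** *Suppose that the unit vectors $v_i$ satisfy $|v_i^\top v_j|\leqslant\mu$ for $i\neq j$. Consider an $(m,r,\alpha)$-formulation of $P$, and set*

$$\Lambda:=648\,\alpha^2(r+\log m)\log(128N)\,.$$

*If $\mu\leqslant1/(32\Lambda)$, then $1+\min\{\dim Z,\ mr\}\geqslant N/(64\Lambda)$.*

*Proof.* Apply Theorem 3.2 with $\delta=1/16$. Since $\|V\|^2\leqslant N$, we have $L^2\leqslant\Lambda$.

Let $p:=\dim W$ and take an Auerbach basis $u^1,\dots,u^p$ of $(W,\|\cdot\|_1)$. The numbers $h_i:=\sum_t|u^t_i|$ add up to $p$, and $|w_i|\leqslant h_i\|w\|_1$ for all $w\in W$. The set $J:=\{i:h_i\leqslant2p/N\}$ thus has at least $N/2$ elements.

Obtain $Y$ from $V$ by setting to zero the rows outside $J$. For $w\in W$ with $\|w\|_1\leqslant1$,

$$|Y^\top w|^2=\sum_{i,j\in J}w_iw_j\,v_i^\top v_j\leqslant\sum_{i\in J}w_i^2+\mu\leqslant\frac{2p}N+\mu\,.$$

On the other hand,

$$\langle\widetilde V,Y\rangle\geqslant|J|-\|V-\widetilde V\|_F\|Y\|_F\geqslant\frac N2-\frac N4\,.$$

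Now (6) gives $1/16\leqslant\Lambda(2p/N+\mu)$, so $p\geqslant N/(64\Lambda)$. Conclude with Lemma 2.3(i). □

**Remark 3.4** Explicit vectors are provided by a construction as in [1]. Let $q$ be a power of 2 and let $n=q^2$. To each of the $N=q^h$ polynomials $f$ of degree less than $h$ over $\mathbb F_q$, associate the unit vector

$$v_f:=\frac1q\Big((-1)^{\operatorname{Tr}(yf(x))}\Big)_{x,y\in\mathbb F_q},$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Then $v_f^\top v_{f'}$ is the fraction of the points of $\mathbb F_q$ at which $f=f'$, so we may take $\mu=h/q$.

Suppose that $h^3\log^2q$ is at most a small constant times $q$. Then Theorem 3.3 applies to every exact linear formulation with $m\leqslant N$. The resulting polytope, a rescaled 0-1 polytope, has extension complexity $\Omega(N/\log^2N)$. □

## 4 Sparse factorizations

Theorem 3.3 loses a factor $\Lambda$, which grows with $\log m$. To remove this loss, we will take $V$ at random and use a union bound. The subspace $W$ is chosen after $V$ and ranges over a continuum, so it must first be replaced by an object with a short description. Discretizing in order to count is also the plan of [18]. Here, however, the length of the description must stay below $Nn$ even when $m$ is exponential.

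We first reduce to $2N$ vectors of $W$. The argument is the volume sampling of [2, 9].

**Lemma 4.1** *If (6) holds, then $\widetilde V=HB$, where $H$ is an $N\times2N$ matrix whose columns lie in $W$ and have $\ell_1$-norm at most 1, and where $\|B\|_F^2\leqslant L^2N$.*

*Proof.* We may assume $\widetilde V\neq0$. Observe that $\theta$ is the support function of the compact convex set

$$\operatorname{conv}\{wu^\top:\ w\in W,\ \|w\|_1\leqslant1,\ u\in\mathbb R^n,\ |u|\leqslant1\}\,.$$

By the separation theorem, (6) means that $\widetilde V/(LN)$ lies in this set. So there is a finite sum

$$\widetilde V=LN\sum_j\lambda_jw_ju_j^\top,\qquad\lambda_j>0,\quad\sum_j\lambda_j=1\,,$$

with $w_j$ and $u_j$ as above.

Identify the span of the $w_j$, which contains the columns of $\widetilde V$, with $\mathbb R^p$; here $1\leqslant p\leqslant N$. On this space, $S:=\sum_j\lambda_jw_jw_j^\top$ is positive definite. Apply (12) to the matrix with columns $\sqrt{\lambda_j}\,w_j$:

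$$\langle\widetilde V,S^{-1}\widetilde V\rangle\leqslant L^2N^2\sum_j\lambda_j|u_j|^2\leqslant L^2N^2. \tag{7}$$

Draw the $2N$ columns of $H$ independently, each being $w_j$ with probability $\lambda_j$, and set $G:=HH^\top$. Expand $G$ and $S$ by the Cauchy–Binet formulas (11) and take expectations. For every $x\in\mathbb R^p$, this gives

$$\mathbb E\det G=\frac{(2N)!}{(2N-p)!}\det S\,,\qquad\mathbb E\,x^\top\operatorname{adj}(G)\,x=\frac{(2N)!}{(2N-p+1)!}\;x^\top\operatorname{adj}(S)\,x\,.$$

Summing the second identity over the columns of $\widetilde V$, we obtain

$$\mathbb E\,\langle\widetilde V,\operatorname{adj}(G)\widetilde V\rangle=\kappa\ \mathbb E\det G\,,\qquad\text{where }\ \kappa:=\frac{\langle\widetilde V,S^{-1}\widetilde V\rangle}{2N-p+1}\,.$$

By (7), $\kappa\leqslant L^2N$. The matrix $\operatorname{adj}(G)$ is always positive semidefinite, and $\mathbb E\det G>0$. Hence some outcome has $\det G>0$ and $\langle\widetilde V,G^{-1}\widetilde V\rangle\leqslant\kappa$. For this outcome, take $B:=H^\top G^{-1}\widetilde V$. □

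We next make the columns sparse by Maurey's empirical method [17]. For an integer $s\geqslant1$, let $\mathcal H_s$ be the set of $N\times2N$ matrices in which each column is an average of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$, repetitions being allowed. Counting multisets gives

$$|\mathcal H_s|\leqslant\binom{2N+s}{s}^{2N}. \tag{8}$$

A sparse approximation $\widehat H$ of $H$ may have full rank, so its range tells us nothing about $\dim W$. We use instead a regularized projection onto the orthogonal complement of that range: for $\gamma>0$, set

$$X_\gamma(\widehat H):=\big(I+\gamma\widehat H\widehat H^\top\big)^{-1}.$$

This is a symmetric matrix with eigenvalues in $(0,1]$.

**Theorem 4.2** *Consider an $(m,r,\alpha)$-formulation of $P$. Let $\delta\in(0,1]$, let $L$ be given by (4) and (5), let $s\geqslant1$ be an integer, and let $\gamma>0$. Set*

$$\rho:=\delta+\frac{2\gamma}s+\frac{L^2}s+\frac{L^2}\gamma\,.$$

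*Then there is $\widehat H\in\mathcal H_s$ such that $X:=X_\gamma(\widehat H)$ satisfies*

$$\langle V,XV\rangle\leqslant\rho N\qquad\text{and}\qquad\operatorname{tr}X\geqslant N-\dim W-\rho N\,.$$

*Proof.* Take $\widetilde V$ from Lemma 3.1. By Theorem 3.2 and Lemma 4.1, $\widetilde V=HB$.

A column $h$ of $H$ is the mean of the random vector which equals $\operatorname{sign}(h_i)e_i$ with probability $|h_i|$, and $0$ with the remaining probability. Replace $h$ by the average $\hat h$ of $s$ independent copies of this vector. Then $\mathbb E\hat h=h$ and $\mathbb E|\hat h-h|^2\leqslant1/s$.

Doing this independently for all columns produces a random $\widehat H\in\mathcal H_s$. The column errors are independent and centered, so

$$\mathbb E\|\widehat H-H\|_F^2\leqslant\frac{2N}s$$

and

$$\mathbb E\|V-\widehat HB\|_F^2=\|V-\widetilde V\|_F^2+\mathbb E\|(\widehat H-H)B\|_F^2\leqslant\delta N+\frac{\|B\|_F^2}s\,.$$

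Since $\|B\|_F^2\leqslant L^2N$, some outcome satisfies

$$\gamma\|\widehat H-H\|_F^2+\|V-\widehat HB\|_F^2+\frac1\gamma\|B\|_F^2\leqslant\rho N\,. \tag{9}$$

For this outcome, write

$$V=\begin{pmatrix}I&\sqrt\gamma\,\widehat H\end{pmatrix}\begin{pmatrix}V-\widehat HB\\ B/\sqrt\gamma\end{pmatrix}.$$

Then (12) and (9) give $\langle V,XV\rangle\leqslant\rho N$.

Finally, let $\Pi$ be the orthogonal projection onto $W^\perp$, so that $\Pi H=0$. Both $X$ and $X-(I-\gamma\widehat H\widehat H^\top)$ are positive semidefinite. Therefore

$$\operatorname{tr}X\geqslant\operatorname{tr}(\Pi X\Pi)\geqslant\operatorname{tr}\Pi-\gamma\|\Pi(\widehat H-H)\|_F^2\geqslant N-\dim W-\rho N\,. \qquad\square$$

## 5 Random polytopes

If $X$ is fixed and the rows of $V$ are independent normalized sign vectors, then $\langle V,XV\rangle$ has mean $\operatorname{tr}X$. Theorem 4.2 shows that a small slack space forces a large deviation from this mean, for some $X$ in a family fixed in advance. We now show that such a deviation is unlikely.

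**Theorem 5.1** *There is an absolute constant $\bar c>0$ with the following property. Let $N\geqslant2n$ and $\varepsilon\in(0,1/2]$. Let $P$ be the convex hull of $N$ independent uniform points of $\{-1,1\}^n$. With probability at least $1-4e^{-N}$, every $(m,r,\alpha)$-formulation of $P$ such that*

$$\alpha^2(r+\log m)\leqslant\frac{\bar c\,\varepsilon^3n}{\lambda^2}\,,\qquad\text{where }\ \lambda:=\log\frac N{\varepsilon n}\,, \tag{10}$$

*satisfies $\dim Z\geqslant(1-\varepsilon)N$ and $mr\geqslant(1-\varepsilon)N$.*

*Proof.* Divide the points and $\pi$ by $\sqrt n$, so that $V$ has unit rows.

*Constants.* Let $c_0$ and $C_0\geqslant1$ be the constants of (16) and (17). Choose $c_1\in(0,1]$ such that

$$2c_1\big(2+\log(18/c_1)\big)\leqslant c_0/16\,.$$

Set $C_1:=2+2\log(128C_0)$ and

$$\bar c:=\min\Big\{\frac{c_0}{16},\ \frac{c_1}{648\cdot1024\,C_1}\Big\}.$$

Note that $\lambda\geqslant\log4>1$. The left-hand side of (10) is at least 1, so there is nothing to prove unless $\varepsilon n/\lambda\geqslant1/\bar c$. We assume this, and set

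$$s:=\Big\lfloor\frac{c_1\varepsilon n}\lambda\Big\rfloor,\qquad\gamma:=\frac{\varepsilon s}{32}\,,\qquad\delta:=\frac\varepsilon{16}\,.$$

Then $1\leqslant s\leqslant N$ and $s\geqslant c_1\varepsilon n/(2\lambda)$. These parameters depend neither on $V$ nor on the formulation.

*The good event.* We have $\binom{2N+s}s\leqslant(3eN/s)^s\leqslant(9N/s)^s$ and $N/s\leqslant2\lambda e^\lambda/c_1$. So (8) gives

$$\log|\mathcal H_s|\leqslant2Ns\lambda\big(2+\log(18/c_1)\big)\leqslant\frac{c_0}{16}\,\varepsilon Nn\,.$$

Fix $\widehat H\in\mathcal H_s$ such that $X=X_\gamma(\widehat H)$ has trace at least $\varepsilon N/2$. Let $T$ be the block-diagonal matrix made of $n$ copies of $X$. Let $\xi\in\{-1,1\}^{Nn}$ stack the columns of $\sqrt n\,V$. Then

$$\xi^\top T\xi=n\langle V,XV\rangle\,,\qquad\|T\|\leqslant1\,,\qquad\|T\|_F^2\leqslant\operatorname{tr}T=n\operatorname{tr}X\,.$$

The Hanson–Wright inequality (16), with $t=\frac12\operatorname{tr}T$, yields

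$$\mathbb P\big(\langle V,XV\rangle<\varepsilon N/4\big)\leqslant2\exp\big(-c_0\,\varepsilon Nn/8\big)\,.$$

The sum of these probabilities over $\mathcal H_s$ is at most $2\exp(-c_0\varepsilon Nn/16)\leqslant2e^{-N}$. Together with (17), this shows that the following two properties hold with probability at least $1-4e^{-N}$:

(a) $\|V\|^2\leqslant C_0N/n$;

(b) if $\widehat H\in\mathcal H_s$ and $X=X_\gamma(\widehat H)$ has trace at least $\varepsilon N/2$, then $\langle V,XV\rangle\geqslant\varepsilon N/4$.

*The lower bound.* Assume (a) and (b), and take a formulation satisfying (10). By (a) and (4), $\tau^2\leqslant2\log(128C_0)+2\lambda\leqslant C_1\lambda$. Then (5) and (10) give

$$L^2\leqslant\frac{324\,C_1\bar c\,\varepsilon^3n}\lambda\leqslant\frac{648\,C_1\bar c}{c_1}\,\varepsilon^2s\leqslant\frac{\varepsilon^2s}{1024}\,.$$

The number $\rho$ of Theorem 4.2 therefore satisfies

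$$\rho\leqslant\frac\varepsilon{16}+\frac\varepsilon{16}+\frac\varepsilon{32}+\frac\varepsilon{32}=\frac{3\varepsilon}{16}\,.$$

The matrix $X$ provided by that theorem has $\langle V,XV\rangle<\varepsilon N/4$. By (b), its trace is less than $\varepsilon N/2$. Consequently

$$\dim W\geqslant N-\operatorname{tr}X-\rho N>N-\frac{11}{16}\,\varepsilon N\geqslant(1-\varepsilon)N+1\,,$$

where the last step uses $\varepsilon N\geqslant2/\bar c\geqslant4$. Lemma 2.3(i) completes the proof. □

**Corollary 5.2** *Let $P$ be as in Theorem 5.1.*

*(i) Suppose $n\to\infty$ and $2n\leqslant N\leqslant\exp(o(n^{1/3}))$. With probability tending to 1, the extension complexity of $P$ is $(1-o(1))N$.*

*(ii) Fix $\varepsilon\in(0,1/2]$. For all large $N$, there is a 0-1 polytope with at most $N$ vertices and dimension $O(\log^3N)$ whose extension complexity is at least $(1-\varepsilon)N$.*

*Proof.* Being the image of a simplex with $N$ vertices, $P$ has extension complexity at most $N$. So only formulations with $m\leqslant N$ and $r=\alpha=1$ matter. For fixed $\varepsilon$, these satisfy (10) as soon as $n\geqslant C_\varepsilon\log^3N$, with $C_\varepsilon$ a suitable constant. In (i), this eventually holds for every fixed $\varepsilon$. For (ii), take $n=\lceil C_\varepsilon\log^3N\rceil$ and map $\{-1,1\}^n$ affinely onto $\{0,1\}^n$. □

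## 6 Disjunctions

### 6.1 Unions of simplices

For $k$ full-dimensional simplices, the constraints $t_i\geqslant0$ in (1) are redundant. Balas' formulation then has $k(n+1)$ inequalities and dimension $k(n+1)-1$. The next result matches both numbers.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. For all $n\geqslant1$, $k\geqslant2$ and $\varepsilon\in(0,1/2]$, there are full-dimensional simplices $P_1,\dots,P_k$ with vertices in $\{-1,1\}^n$ such that every $(m,r,\alpha)$-formulation of $P=\operatorname{conv}(P_1\cup\dots\cup P_k)$ satisfying (2) has*

$$\dim Z\geqslant(1-\varepsilon)k(n+1)\qquad\text{and}\qquad mr\geqslant(1-\varepsilon)k(n+1)\,.$$

*In particular, $\dim Z-n\geqslant(1-2\varepsilon)(k-1)(n+1)$.*

*Proof.* Take $N:=k(n+1)$ random points as in Theorem 5.1, and split them into $k$ groups of $n+1$. We have $\lambda\leqslant\log(2k/\varepsilon)\leqslant2\log(k/\varepsilon)$. So (2) implies (10) if $c\leqslant\bar c/4$.

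If the right-hand side of (2) is less than 1, any simplices will do. Otherwise $n\geqslant1/c$ and $k\leqslant e^{\sqrt n}$.

Append a coordinate 1 to each point of a group, and multiply each resulting vector by an independent random sign. This produces a uniform sign matrix of order $n+1$, which is singular exactly when the group is affinely dependent. By [12], the probability that some group is affinely dependent is $O(e^{\sqrt n}\,0.999^n)$. For $c$ small enough, both this number and $4e^{-N}$ are less than $1/2$. Hence some outcome gives $k$ simplices for which the conclusion of Theorem 5.1 holds.

The last assertion follows from $k\leqslant2(k-1)$. □

**Remark 6.2** Fix $k$ and $\varepsilon<1/3$. None of the quantities $\log m$, $r$ and $\alpha^2$ in (2) can be allowed to reach a large multiple of $n$, because each of the following formulations has dimension at most $\frac23k(n+1)$.

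– Merge the simplices two by two. Each resulting hull has at most $2n+2$ vertices, hence at most $4^{n+1}$ facets. Applying (1) to these $\lceil k/2\rceil$ polytopes gives an exact linear formulation with $\log m=O(n)$.

– The single constraint $x\in P$ is an exact formulation with $r=n$.

– With probability tending to 1, the smallest singular value of the random $N\times n$ sign matrix is $\Omega(\sqrt N)$ [14]. Its rows $v_i$ then satisfy $\max_i|v_i^\top d|=\Omega(\|d\|_1/\sqrt n)$, uniformly in $d$. So the cube $[-1,1]^n$ is a formulation with $\alpha=O(\sqrt n)$.

The last example gives the scale of the approximation bound. By (2), a linear formulation of polynomial size that saves more than a fraction $\varepsilon$ of the variables has $\alpha=\Omega(\sqrt{n/\log n})$. Up to a factor $\sqrt{\log n}$, its guarantee is no better than that of the variable bounds alone. □

### 6.2 Cut generation

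We turn to the two objects that motivated this work: the lift-and-project hull and the cut-generating linear program.

**Corollary 6.3** *Let $\varepsilon\in(0,1)$ and $n\geqslant1$. There is a polytope $R\subset\mathbb R^n\times[0,1]$, defined by $2n+4$ inequalities in the variables $(x,t)$, with the following property. If*

$$\operatorname{conv}\big((R\cap\{t=0\})\cup(R\cap\{t=1\})\big)$$

*is the projection of a polyhedron having $m$ inequalities and at most $(1-\varepsilon)n$ additional variables, then*

$$1+\log m>\frac{c\,\varepsilon^3n}{8\log^2(4/\varepsilon)}\,.$$

*Proof.* Take the simplices $P_i=\{x:A_ix\leqslant b_i\}$ given by Theorem 6.1 for $k=2$ and $\varepsilon/2$. Define $R$ by

$$A_1x\leqslant b_1+tM\mathbf 1\,,\qquad A_2x\leqslant b_2+(1-t)M\mathbf 1\,,\qquad0\leqslant t\leqslant1\,.$$

For $M$ large, its sections at $t=0$ and $t=1$ are $P_1$ and $P_2$. After dropping $t$, the polyhedron in the statement becomes an $(m,1,1)$-formulation of $\operatorname{conv}(P_1\cup P_2)$. Its dimension is at most

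$$2n+1-\varepsilon n<(1-\varepsilon/2)(2n+2)\,.$$

It must therefore violate (2), written with $k=2$ and $\varepsilon/2$. □

Let $Q$ be a polytope not containing the origin, with support function $\sigma_Q$. Following [3, 8], the cuts that separate the origin from $Q$ are represented by the reverse polar

$$Q^-:=\{d:\sigma_Q(d)\leqslant-1\}\,.$$

A cut-generating linear program in standard form expresses $Q^-$ as an affine image of a set $\{u\geqslant0:Du=e\}$. The order of its simplex bases is the rank of $D$.

For $Q=P\times\{1\}$, dualizing (1) gives the constraints $d=A_i^\top u_i$ and $b_i^\top u_i+d_0\leqslant-1$, with $u_i\geqslant0$. After slacks are added and $(d,d_0)$ is eliminated, $(k-1)(n+1)$ equations remain.

**Corollary 6.4** *Let $P$ be as in Theorem 6.1 and set $Q:=P\times\{1\}$. Suppose that*

$$Q^-=\{Gu+h:\ Du=e,\ u\in\mathbb R^m_+\}\,,$$

*where $1+\log m\leqslant c\,\varepsilon^3n/\log^2(k/\varepsilon)$. Then $\operatorname{rank}D\geqslant(1-2\varepsilon)(k-1)(n+1)$.*

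*Proof.* We may assume that the rows of $D$ are independent. Taking recession cones on both sides gives

$$\{(d,d_0):\ \sigma_P(d)+d_0\leqslant0\}=\{Gu:\ Du=0,\ u\geqslant0\}\,.$$

A point $x$ lies in $P$ if and only if $d^\top x+d_0\leqslant0$ on this cone. By Farkas' lemma, this holds if and only if

$$G^\top\begin{pmatrix}x\\1\end{pmatrix}\leqslant D^\top y\quad\text{for some }y\,.$$

This system is an $(m,1,1)$-formulation of $P$ with $n+\operatorname{rank}D$ variables. Apply Theorem 6.1. □

## 7 Conclusion

In the range (2), a method that must handle every disjunction cannot improve on Balas' number of variables by more than a fraction $\varepsilon$. This includes the continuous relaxations of mixed-integer formulations, whenever they satisfy (3). Substantial savings must come from special structure in the terms, or from algorithms that never write down a full formulation, such as the row generation used in [5]. Our bounds say nothing about the running time of such algorithms.

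Three questions remain open.

– *The dependence on $\varepsilon$.* For two simplices, eliminating $\varepsilon n$ variables from (1) gives $\log m=O(\varepsilon n\log(1/\varepsilon))$ when $1/n\leqslant\varepsilon\leqslant1/2$. Our lower bound has the same order in $n$, but is roughly cubic in $\varepsilon$.

– *The range of $k$.* For formulations of polynomial size, our asymptotic conclusion requires $\log k=o(n^{1/3})$. Some restriction is unavoidable, since every polygon with $N$ vertices has extension complexity $o(N)$ [21]. We do not know where the transition occurs.

– *Large cones.* For fixed $k$ and $\varepsilon$, condition (2) admits exact formulations with exponentially many semidefinite constraints, each of order up to a small multiple of $\sqrt n$. It does not cover even one semidefinite constraint of order $n$.

## Appendix: tools from linear algebra and probability

Where no other reference is given, the facts on nets and probability can be found in [23].

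**Determinants** Let $G=\sum_ta_ta_t^\top$ for a finite family of vectors $a_t\in\mathbb R^p$, and let $\operatorname{adj}(G)$ be its adjugate. The Cauchy–Binet formula and the identity $x^\top\operatorname{adj}(G)x=\det(G+xx^\top)-\det G$ give

$$\det G=\sum_{|J|=p}\det[a_J]^2\,,\qquad x^\top\operatorname{adj}(G)\,x=\sum_{|J|=p-1}\det[x,a_J]^2\,. \tag{11}$$

Here $a_J$ lists the vectors indexed by the set $J$.

**Least norm** If $H$ has full row rank, then $H^\top(HH^\top)^{-1}H$ is an orthogonal projection. Consequently

$$U=HB\quad\Longrightarrow\quad\langle U,(HH^\top)^{-1}U\rangle\leqslant\|B\|_F^2\,. \tag{12}$$

**Normed spaces** The unit ball of a $p$-dimensional normed space contains a $\frac12$-net with at most $5^p$ points. The space also has an *Auerbach basis*: a basis of unit vectors in which every coordinate of a vector $w$ is at most $\|w\|$ in absolute value. Any $p$ unit vectors of maximal determinant form such a basis.

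**Gaussian vectors** For jointly normal centered variables $\zeta_1,\dots,\zeta_N$, Šidák's inequality [22] states that

$$\mathbb P\big(|\zeta_i|\leqslant\tau\text{ for all }i\big)\geqslant\prod_i\mathbb P(|\zeta_i|\leqslant\tau)\,. \tag{13}$$

For a standard Gaussian vector $g$ and a closed set $D$ of positive measure, $\mathbb E\exp\big(\tfrac14\operatorname{dist}(g,D)^2\big)\leqslant1/\mathbb P(g\in D)$; see [15]. By Jensen's inequality,

$$\mathbb E\operatorname{dist}(g,D)^2\leqslant4\log\frac1{\mathbb P(g\in D)}\,. \tag{14}$$

If $\zeta_1,\dots,\zeta_N$ are centered normal variables with standard deviations at most $\theta$, then

$$\mathbb E\max_i\zeta_i\leqslant\theta\sqrt{2\log N}\,. \tag{15}$$

**Random signs** Let $\xi$ be a vector of independent uniform signs and let $T$ be a nonzero symmetric matrix. The Hanson–Wright inequality [20] states that, for an absolute constant $c_0>0$ and all $t>0$,

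$$\mathbb P\big(|\xi^\top T\xi-\operatorname{tr}T|>t\big)\leqslant2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|T\|_F^2},\ \frac t{\|T\|}\Big\}\Big)\,. \tag{16}$$

If $\Xi$ is an $N\times n$ matrix of independent uniform signs, with $N\geqslant n$, then for an absolute constant $C_0\geqslant1$,

$$\mathbb P\big(\|\Xi\|^2>C_0N\big)\leqslant2e^{-N}. \tag{17}$$

Finally, a uniform square sign matrix of order $n$ is singular with probability $O(0.999^n)$ [12].
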